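# Robust Harmonic Grammars and Strictly Local Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the optimization of local constraints yields a local mapping. A function generated by a Harmonic Grammar is *robust* if an open set of weightings generates it. For Strictly Local markedness constraints and standard faithfulness constraints, we prove that a length-preserving function generated by the grammar is robust if and only if it is Input Strictly Local (ISL). No bound is placed on word length or on the number of violations. The equivalence extends to insertion and deletion under two conditions, neither of which can be dropped. For grammars that only substitute segments, we obtain three further results. An Optimality-Theoretic ranking, supplemented with its own surface phonotactics, can be replaced by exponential weights exactly when its mapping is ISL. An ISL mapping generated with arbitrary integer markedness costs can be generated with Strictly Local constraints. Finally, a randomly initialized error-driven learner converges with probability one on ISL targets and with probability zero on all others.

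## 1 Introduction

This paper connects two notions of locality in phonology. A Strictly Local (SL) constraint bans a finite set of substrings. An Input Strictly Local function computes its output from a bounded window on its input. Chandlee, Eyraud and Heinz (2014), henceforth CEH, modeled the second notion on the first and argued that it captures local phonological processes. Their Theorems 6 and 7 show that the obvious links between the two fail. The output language of an ISL function need not be SL, and an SL output language does not make a function ISL.

For rule-based grammars a link is known: simultaneous rules with bounded contexts define ISL functions (Chandlee, 2014; Lambert and Heinz, 2023). For constraint-based grammars, the known results point away from locality. Optimality Theory (OT; Prince and Smolensky, 1993) generates non-regular mappings from very simple constraints (Frank and Satta, 1998; Gerdemann and Hulden, 2012). So does Harmonic Serialism with SL constraints (Hao, 2019). Heinz (2018) argues that optimization misses the computational restrictiveness of phonology.

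Harmonic Grammar (HG; Legendre et al., 1990) weights constraints instead of ranking them, and it generally predicts still more patterns (Bane and Riggle, 2009). Restrictive theorems have been obtained by bounding the number of violations. This gives regularity in OT (Frank and Satta, 1998) and finite typologies in HG (Pater et al., 2007).

We show that HG is highly restrictive without such a bound. Fix SL markedness constraints and faithfulness constraints such as MAX, DEP and IDENT. Among the length-preserving functions they generate, the ISL functions are exactly those generated by an open set of weights. The definition of this second class mentions no automaton and no window on the input. In substitution grammars, the weights generating any non-local function lie in a hyperplane. We know of no earlier characterization of ISL functions in terms of optimization.

Several ingredients come from earlier work. Tesar (2014) and Magri (2018) showed that, given suitable faithfulness constraints, an optimal output remains optimal when the input is moved toward it. Our Lemma 2 is a version of this fact. Lemma 4 adapts the usual argument for determinizing weighted automata (Mohri, 1997). The central construction, Lemma 7, borrows the idea of a domain wall from statistical mechanics. Bilu and Linial (2012) use stability under perturbation to restrict other optimization problems. The learner is the perceptron (Novikoff, 1962), analyzed for HG by Boersma and Pater (2016).

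§2 fixes notation. §3 proves the characterization and establishes its limits. §4 derives the results on ranking and on non-local constraints. §5 treats learning, and §6 discusses the scope of the results.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty string, and $\#\notin\Sigma$ a boundary symbol. A *factor* is a contiguous substring. We write $\mathtt{Suff}^n(x)$ for the last $n$ symbols of $x$, or for $x$ if it is shorter, and $\mathtt{lcp}$ for the longest common prefix. Functions $f:\Sigma^*\to\Sigma^*$ are total. A function is *finite-to-one* if every string has finitely many preimages. Let
$$\mathtt{tails}_f(x)=\{(v,s)\mid f(xv)=\mathtt{lcp}(f(x\Sigma^*))\,s\}.$$

**Definition 1** (CEH). A function $f$ is *$k$-ISL* if $\mathtt{tails}_f(x)$ depends only on $\mathtt{Suff}^{k-1}(x)$. It is *ISL* if it is $k$-ISL for some $k$, which we may take to be at least 2.

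**Theorem 1** (CEH, Theorem 3). *A function is $k$-ISL iff it is computed by a subsequential transducer whose state after reading $x$ is $\mathtt{Suff}^{k-1}(x)$.*

Such a transducer writes a string on each transition and appends a string $\sigma(q)$ when it stops in state $q$.

**Lemma 1.** *Let $f$ be $k$-ISL.*

*(a) If $|z|\ge k-1$, there are functions $g,h$ with $f(uzv)=g(u)h(v)$ for all $u,v$.*

*(b) Inserting, deleting or substituting one symbol of $x$ replaces a factor of $f(x)$ of bounded length by a string of bounded length.*

*(c) If $f$ preserves length, there is a* radius *$r$ such that the $i$th symbol of $f(x)$ is determined by the* window *of $\#x\#$ within distance $r$ of position $i$.*

*Proof.* For (a), the state after $uz$ does not depend on $u$. For (b), the change affects at most $k$ consecutive transitions, and it affects the final output only if these reach the end of the word.

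For (c), a transducer in state $q$ after $j$ steps has written $j-|\sigma(q)|$ symbols. Let $s=\max_q|\sigma(q)|$. The $i$th symbol is written at one of the steps $i,\dots,i+s$, or by $\sigma$ if the input ends sooner. The states determine its place in the string written. So $r=k+s$ suffices. □

An *edit* is a pair $a{:}b$ with $a,b\in\Sigma\cup\{\lambda\}$, not both empty. It is *faithful* if $a=b$. A *candidate* $\alpha$ is a string of edits, with input $\mathtt{in}(\alpha)$ and output $\mathtt{out}(\alpha)$. We write $\mathtt{unf}(\alpha)$ for its number of unfaithful edits, and $[x]$ for the fully faithful candidate for $x$. An *unrestricted* grammar allows all edits. A *substitution* grammar allows only those with $a,b\in\Sigma$. The results of §3 hold for both kinds.

**Definition 2** (Local constraint set). A *local constraint set* is a finite list $C_1,\dots,C_N$ of constraints of two types.

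- An *SL markedness constraint* is a finite set of banned strings over $\Sigma\cup\{\#\}$, other than $\lambda$ and $\#$. It counts their occurrences in $\#\,\mathtt{out}(\alpha)\,\#$.
- A *faithfulness constraint* sums a penalty $c(a{:}b)\in\mathbb N$ over the edits of $\alpha$. It satisfies $c(a{:}a)=0$ and $c(a{:}b)\le c(a{:}e)+c(e{:}b)$ for $a,b\in\Sigma\cup\{\lambda\}$ and $e\in\Sigma$.

Every unfaithful edit must violate some faithfulness constraint. An unrestricted grammar must include MAX, which counts deletions.

MAX satisfies the required inequality. So do DEP, which counts insertions, and the IDENT constraints, which count changes of a feature in one or both directions.

Let $C(\alpha)\in\mathbb N^N$ be the vector of violations. Under a *weighting* $w\in\mathbb R_{>0}^N$, the cost of $\alpha$ is
$$H(\alpha)=w\cdot C(\alpha)=M(\mathtt{out}(\alpha))+F(\alpha),$$
where $M$ is the markedness part and $F$ the faithfulness part. A *winner* is a candidate of least cost for its input. Winners exist because insertions have positive cost.

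The weighting *generates* $f$ if, for every $x\in\Sigma^*$, every winner for $x$ has output $f(x)$. The set of such weightings is $W(f)$, and it is closed under positive scaling. We write $w^\varepsilon$ for $w$ with its faithfulness weights multiplied by $1-\varepsilon$. All norms are Euclidean.

**Remark 1.** One edit changes each markedness count by a bounded amount. Hence there is a $\rho$ such that $\|C(\alpha)-C([x])\|\le\rho\,\mathtt{unf}(\alpha)$ for every candidate $\alpha$ for $x$.

**Remark 2.** Removing a factor from an output creates only boundedly many new markedness violations. Hence the number of consecutive insertions in a winner is bounded in terms of $\max_i w_i/\min_i w_i$.

To *perform* an edit $a{:}b$ in a candidate is to replace it by $b{:}b$, or to remove it if $b=\lambda$. This moves the input toward the output and leaves the output unchanged.

**Lemma 2.** *(a) If $\mathtt{out}(\alpha)=\mathtt{in}(\beta)$, there is a* composite *candidate from $\mathtt{in}(\alpha)$ to $\mathtt{out}(\beta)$. It violates each faithfulness constraint at most as often as $\alpha$ and $\beta$ together.*

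*(b) Performing edits in a winner yields a winner. In particular, if $w$ generates $f$ and $y=f(x)$, then $[y]$ is a winner and $f(y)=y$.*

*Proof.* For (a), take each symbol $e$ of the middle string and merge the edit $a{:}e$ that writes it with the edit $e{:}b$ that reads it. Discard the result if it is $\lambda{:}\lambda$. Keep the deletions of $\alpha$ and the insertions of $\beta$.

For (b), let $\alpha'$ be obtained from the winner $\alpha$. The performed edits give a candidate from $\mathtt{in}(\alpha)$ to $\mathtt{in}(\alpha')$ with faithfulness cost $F(\alpha)-F(\alpha')$. Composing it with any candidate $\beta$ for $\mathtt{in}(\alpha')$ shows that $H(\alpha)\le H(\beta)+F(\alpha)-F(\alpha')$. This says that $H(\alpha')\le H(\beta)$. □

The proof works for an arbitrary function $M$. It also works in OT, where violation vectors are compared lexicographically.

## 3 Robust Functions

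Fix a local constraint set.

**Definition 3** (Robustness). A function $f$ is *robust* if $W(f)$ has non-empty interior.

In an unrestricted grammar, several winners may share an output, as when either of two adjacent identical segments can be deleted. A *cut* of a candidate is a pair $(|\mathtt{in}(\alpha)|,|\mathtt{out}(\alpha)|)$ for some prefix $\alpha$ of it.

**Definition 4** (Bounded ties). A weighting has *bounded ties* if there is a $B$ with the following property. Whenever $\gamma$ and $\gamma'$ are winners for the same input, every factor of $\gamma$ with at least $B$ output symbols contains a cut of $\gamma$ that is also a cut of $\gamma'$.

In particular, ties are bounded whenever winners are unique. Our main result is the following.

**Theorem 2.** *Let $f$ be generated by some weighting of a local constraint set.*

*(a) If $f$ is ISL, then $f$ is robust.*

*(b) If $f$ is robust and preserves length, then $f$ is ISL.*

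*(c) Suppose some rational weighting in the interior of $W(f)$ has bounded ties. Then $\mathtt{tails}_f(uz)=\mathtt{tails}_f(z)$ for all $u$ whenever $f(z)$ is sufficiently long. If $f$ is also finite-to-one, then $f$ is ISL.*

### 3.1 From Locality to Robustness

We first show that a weighting which fails to generate an ISL function fails in one of two simple ways.

**Lemma 3.** *Let $f$ be $k$-ISL. A weighting that does not generate $f$ has a winner $\alpha$, with input $x$ and output $y\ne f(x)$, of one of the following types.*

- *Type I: $\alpha=[x]$.*
- *Type II: $f(y)=y$, and all unfaithful edits of $\alpha$ lie in a factor with at most $k$ input symbols.*

*Proof.* Among winners with the wrong output, choose $\alpha$ with $\mathtt{unf}(\alpha)$ least. Suppose it is not of Type I. By Lemma 2 and minimality, performing any non-empty set of its unfaithful edits gives an input that $f$ maps to $y$. Performing all of them shows that $f(y)=y$.

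Suppose two unfaithful edits are separated by an input factor $z$ with $|z|\ge k-1$, and write $x=uzv$. Performing the first changes $u$ to some $u'$, and performing the second changes $v$ to some $v'$. Thus
$$f(u'zv)=f(uzv')=f(u'zv')=y.$$
With $g,h$ as in Lemma 1(a), we get $g(u')h(v)=g(u')h(v')$, so $h(v)=h(v')$. Then $f(x)=f(uzv')=y$, a contradiction. □

*Proof of Theorem 2(a).* Let $w$ generate $f$, and consider weightings $w'$ with $w_i/2<w'_i<2w_i$ for all $i$.

Suppose $w'$ has a winner $\alpha$ of Type II, with input $x$ and output $y$. By Remark 2, $\mathtt{unf}(\alpha)$ is bounded independently of $w'$ and $x$. Since $f(y)=y$, Lemma 1(b) puts $f(x)$ within boundedly many edits of $y$, and hence of $x$. In a substitution grammar $f$ preserves length, so these edits can be substitutions.

Let $\beta$ be a $w$-winner for $x$. It minimizes $F$ among candidates from $x$ to $f(x)$, so $\mathtt{unf}(\beta)$ is bounded too. By Remark 1, the vector $\Delta=C(\alpha)-C(\beta)$ lies in a fixed finite set. It satisfies $w\cdot\Delta>0$ and $w'\cdot\Delta\le0$. Finitely many strict inequalities persist under small perturbations. So $w$ has an open neighborhood $U$ in which Type II never occurs.

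Choose $\varepsilon>0$ with $w^\varepsilon\in U$. Suppose $f(x)\neq x$, let $\beta$ be a $w$-winner for $x$, and put $\Delta=C([x])-C(\beta)$. Then
$$w^\varepsilon\cdot\Delta=w\cdot\Delta+\varepsilon F(\beta)\ge\varepsilon(\min_i w_i)\,\mathtt{unf}(\beta),\qquad\|\Delta\|\le\rho\,\mathtt{unf}(\beta).$$
Hence $w'\cdot\Delta>0$ whenever $\|w'-w^\varepsilon\|<\varepsilon\min_i w_i/\rho$, and Type I never occurs in this ball. By Lemma 3, the intersection of the ball with $U$ lies in $W(f)$. □

### 3.2 From Robustness to Locality

The idea is as follows. If information crosses a long stretch of input, then some periodic input has two equally cheap treatments. We force one treatment on the left and the other on the right. The winner must switch between them, and the switch turns out to be equally cheap at every period. This produces ties that the hypotheses forbid.

Throughout this subsection, $w$ is an integer weighting in the interior of $W(f)$. Under (c), it is a multiple of the given weighting. Fix $\varepsilon>0$ with $w^\varepsilon\in W(f)$. Let $V(x)$ be the cost of a winner for $x$, and let $m\ge2$ bound the lengths of the banned strings.

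We regard candidates as paths in a weighted automaton. Its state after writing $y$ is $\mathtt{Suff}^{m-1}(\#y)$. An edit costs its weighted faithfulness penalty plus the weight of the banned factors it completes. A final cost accounts for the closing $\#$. Write $\mathtt{cost}_q(\gamma)$ for the cost of reading $\gamma$ from state $q$, without the final cost. The markedness part of this cost and the state reached depend only on $q$ and $\mathtt{out}(\gamma)$.

Only boundedly many banned occurrences can touch a junction or a boundary. So there is a constant $\kappa$ such that $\mathtt{cost}_q(\gamma)$, with or without the final cost, is within $\kappa$ of $H(\gamma)$, and
$$|H(\alpha\beta)-H(\alpha)-H(\beta)|\le\kappa.\tag{1}$$

A factor $\gamma$ of a winner is a cheapest path between its end states on its input. Exchanging it for another such path gives a winner. Comparing it with a winner for $\mathtt{in}(\gamma)$, and using (1), gives
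$$H(\gamma)\le V(\mathtt{in}(\gamma))+4\kappa.\tag{2}$$

Put $V_x(v)=V(xv)-V(x)$. The *type* of a candidate $\alpha$ with input $x$ consists of the function $V_x$, the state that $\alpha$ reaches, and the integer $\mathtt{cost}_\#(\alpha)-V(x)$.

**Lemma 4.** *The type of $\alpha$ and the string $\beta$ determine both the type of $\alpha\beta$ and whether $\alpha\beta$ is a winner. Prefixes of winners have finitely many types.*

*Proof.* The first claim follows from $V(xv)=V(x)+V_x(v)$ and $V_{xv}(v')=V_x(vv')-V_x(v)$.

For the second, (2) bounds the integer component. It remains to count the functions $V_x$. Write
$$V(xv)=\min_q\,\big(D_x(q)+E_q(v)\big),$$
where $D_x(q)$ is the least cost of reaching $q$ on $x$, and $E_q(v)$ is the least cost of finishing from $q$ on $v$. For fixed $v$, the values $E_q(v)$ differ by at most $2\kappa$. So only states with $D_x(q)-\min D_x\le2\kappa$ matter. These states and their bounded integer differences determine $V_x$. □

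The next lemma allows us to force a state by choosing the input.

**Lemma 5.** *Let $\gamma$ be a factor of a winner. If $\mathtt{in}(\gamma)$ is a factor of some output of $f$, then $\mathtt{unf}(\gamma)\le8\kappa/\varepsilon$.*

*Proof.* Let $z=\mathtt{in}(\gamma)$, and let $szt$ be an output of $f$. By Lemma 2, $[szt]$ is a winner under $w^\varepsilon$. Therefore
$$H([s]\gamma[t])\ge H([szt])+\varepsilon F(\gamma).$$
By (1), $H(\gamma)\ge H([z])+\varepsilon F(\gamma)-4\kappa$. By (2), $H(\gamma)\le H([z])+4\kappa$. So $F(\gamma)\le8\kappa/\varepsilon$, and each unfaithful edit costs at least 1. □

Let $P$ be a non-empty edit string whose last edit is not an insertion. Call $P$ *persistent at $p$* if there are $\alpha,\beta$ such that $\alpha$ and $\alpha P$ both reach state $p$, and $\alpha P^n\beta$ is a winner for every $n\ge0$.

In the next three lemmas, $P$ and $Q$ are persistent at $p$ and $q$, with witnesses $\alpha,\beta$ and $\alpha',\beta'$. They have the same input $u$. Their outputs are $y$ and $y'$, and we assume $y\ne\lambda$.

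**Lemma 6.** *There is an integer $\mu$ with $\mathtt{cost}_p(P)=\mathtt{cost}_q(Q)=\mu$ and $V(u^n)=n\mu+O(1)$. Moreover, $y'\neq\lambda$.*

*Proof.* By (2), $V(u^n)=n\,\mathtt{cost}_p(P)+O(1)$, and likewise for $Q$. This proves the first claim.

Suppose $y'=\lambda$, so that $Q$ consists of deletions. The inputs $x_n=\mathtt{in}(\alpha'Q^n\beta')$ then all have the same image. Under any $w'\in W(f)$, a winner for $x_n$ therefore has only boundedly many edits that are not deletions. Its cost is $n$ times the $w'$-cost of $Q$, up to $O(1)$. It costs no more than $\alpha'P^n\beta'$, so the $w'$-cost of the loop $P$ is at least that of $Q$.

Both loop costs are linear in $w'$, and they agree at the interior point $w$. Hence they agree identically, and the two loops violate each constraint equally often. By MAX, $P$ deletes all of $u$. These deletions account for all its faithfulness violations, so it inserts nothing. Thus $y=\lambda$, a contradiction. □

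**Lemma 7** (Movable switch). *There are strings $s,s'$, an integer $\ell$, and a path $Z$ from $p$ to $q$ with input $u^\ell$, such that*
$$[s]\;P^{t}\,Z\,Q^{n-t}\;[s']$$
*is a winner for all $0\le t\le n$.*

*Proof.* Let $\omega_n$ be the least cost of a path from $p$ to $q$ with input $u^n$, minus $n\mu$. Since $y'\neq\lambda$, we have $q\in\Sigma^{m-1}$, so substitutions provide such a path for all large $n$. Prefixing $P$ shows that $\omega_{n+1}\le\omega_n$. Lemma 6 shows that $\omega_n$ is bounded below. These integers therefore equal a constant $\omega$ from some index $\ell$ onward. Let $Z$ attain $\omega_\ell$.

Let $a,b,a',b'$ be the outputs of $\alpha,\beta,\alpha',\beta'$. By Lemma 2, $[ay^jb]$ and $[a'y'^jb']$ are winners for all $j$. Put $s=ay^A$ and $s'=y'^Ab'$ for a large constant $A$, and let $\gamma$ be a winner for $s\,u^{\ell+n}s'$.

By Lemma 5, if $A$ is large enough, the part of $\gamma$ that reads $y^A$ contains $m+|y|$ consecutive faithful edits. The required $A$ does not depend on $n$. So some copy of $y$ ends immediately after $m-1$ faithful edits inside $y^A$. At that point $\gamma$ is in state $\mathtt{Suff}^{m-1}(y^m)=p$. Likewise, $\gamma$ is in state $q$ at the end of some copy of $y'$.

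We can therefore write $\gamma=\gamma_1\gamma_2\gamma_3$, where $\gamma_2$ goes from $p$ to $q$ and the three inputs are
$$ay^{A-i},\qquad y^iu^{\ell+n}y'^j,\qquad y'^{A-j}b'.$$
We may replace $\gamma_1$ by $[ay^{A-i}]$, which is a prefix of a winner and ends in $p$. We may replace $\gamma_3$ by $[y'^{A-j}b']$, which is a suffix of a winner and starts in $q$.

Now compose $P^i[u^{\ell+n}]Q^j$ with $\gamma_2$, using Lemma 2(a). The composite has input $u^{i+\ell+n+j}$ and the same output as $\gamma_2$. It therefore leads from $p$ to $q$ with the same markedness cost. By the definition of $\omega$,
$$\mathtt{cost}_p(\gamma_2)\ge(i+\ell+n+j)\mu+\omega-iF(P)-jF(Q).$$

We have $\mathtt{cost}_p([y])=\mu-F(P)$ and $\mathtt{cost}_q([y'])=\mu-F(Q)$. So the right side is exactly the cost of the path $[y^i]P^tZQ^{n-t}[y'^j]$ from $p$ to $q$, for every $t$. Each of these paths has the same input as $\gamma_2$ and may replace it. □

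Two paths with the same input *meet* if they have prefixes with the same input that end in the same state.

**Lemma 8.** *If $f$ preserves length or $w$ has bounded ties, then $P$ and $Q$ meet.*

*Proof.* Suppose $f$ preserves length. Persistence gives $|y|=|y'|=|u|$. Lemma 7 with $n=0$ gives $|\mathtt{out}(Z)|=\ell|y|$. With $n=1$ it gives two winners for one input, so
$$y\,\mathtt{out}(Z)=\mathtt{out}(Z)\,y'.$$
Comparing successive blocks of length $|y|$ yields $y=y'$. Hence $p=q$.

Suppose instead that ties are bounded by $B$. Take $n=\ell+B+2$ and compare the winners $[s]P^nZ[s']$ and $[s]ZQ^n[s']$. Copies $\ell+2$ through $\ell+B+1$ of $P$ write at least $B$ symbols, so they contain a common cut. In the second winner this cut lies inside $Q^n$.

The two winners have the same output, so they are in the same state at this cut. The cut follows some whole copies of $P$ and a proper prefix of $P$, and likewise for $Q$. Neither loop ends with an insertion, so each of these prefixes reads fewer than $|u|$ symbols. Their input lengths are congruent modulo $|u|$, and hence equal. □

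*Proof of Theorem 2(b) and (c).* We first find a $K$ with the following property: if $\delta$ and $\gamma$ are factors of winners, $\mathtt{in}(\delta)=\mathtt{in}(\gamma)$, and $|\mathtt{out}(\delta)|\ge K$, then $\delta$ and $\gamma$ meet.

Let $T$ be the number of types in Lemma 4, let $c$ bound runs of insertions in winners, and put $K=(T^2+2)(c+1)$. Mark both paths just after each edit that reads an input symbol. There are $T^2+1$ marks at which $\delta$ has written pairwise different amounts of output. At two of them, the prefixes of the two enclosing winners have the same pair of types.

By Lemma 4, the factors $P$ of $\delta$ and $Q$ of $\gamma$ between these two marks are persistent. They have the same input, and $\mathtt{out}(P)\ne\lambda$. They meet by Lemma 8, so $\delta$ and $\gamma$ meet.

Now let $|f(z)|\ge2K$. Split a winner for $z$ as $\delta_1\delta_2$, with each part writing at least $K$ symbols. Let $z_1,z_2$ be the inputs of the parts, and let $q$ be the state between them.

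For any $u$ and $v$, a winner for $uzv$ meets $\delta_1$ while reading $z_1$ and meets $\delta_2$ while reading $z_2$. Exchange its stretch between the two meeting points for that of $\delta_1\delta_2$. The result is a winner that passes through $q$ after reading $uz_1$.

For each $u$, fix a cheapest path $\alpha_u$ from the initial state to $q$ on $uz_1$. For each $v$, fix a cheapest way $\beta_v$ of finishing from $q$ on $z_2v$. Then $\alpha_u\beta_v$ is a winner, so
$$f(uzv)=\mathtt{out}(\alpha_u)\,\mathtt{out}(\beta_v).$$
The first factor cancels in the definition of tails. Hence $\mathtt{tails}_f(uz)$ does not depend on $u$.

If $f$ is finite-to-one, as every length-preserving function is, only finitely many $z$ have $|f(z)|<2K$. Then $f$ is $k$-ISL once $k-1$ exceeds their lengths. □

Both extra hypotheses in part (c) are needed for its last conclusion.

**Theorem 3.** *There is a non-ISL function generated with unique winners by an open set of weightings. There is also a robust finite-to-one function that is not ISL.*

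*Proof.* For the first claim, let $\Sigma=\{T,D,h\}$, where only $D$ is voiced and only $h$ is glottal. Give IDENT(voice) weight 1. Give MAX, DEP and the ban on $D\#$ weight 2. Give IDENT(glottal) and the ban on $h$ weight 4.

Each input $h$ costs 2 if deleted and at least 4 otherwise. Beyond this unavoidable cost, every option except a change of voicing adds at least 2. So the unique winner deletes every $h$ and devoices a resulting final $D$. The same holds for nearby weights. But $Dh^j$ and $Th^j$ have different tails for every $j$.

For the second claim, let $\Sigma=\{a,b\}$. Use MAX, DEP, IDENT, and a ban on all strings of length 3 that are not factors of words in $\#(aab)^*\#$. Let every other weight exceed 12 times that of DEP.

Suppose a candidate has $t\ge1$ deletions, substitutions and banned occurrences in total. Cut it on both sides of each deletion or substitution, and make those edits faithful. Also cut it at the two inner positions of each banned occurrence. This leaves at most $2t+1$ pieces. The output of each piece can be completed to a word of $(aab)^*$ by at most four insertions. Since $4(2t+1)\le12t$, the result is cheaper.

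All these weightings therefore map $x$ to the shortest word of $(aab)^*$ containing $x$ as a subsequence. This function is finite-to-one. It sends $a^j$ to $(aab)^{\lceil j/2\rceil}$, whereas for an ISL function $|f(a^{j+1})|-|f(a^j)|$ is eventually constant. □

## 4 Relevance to Phonology

From here on we consider substitution grammars, which model feature-changing processes. There is a single candidate $x{\to}y$ for each $y$ of the same length as $x$. So $W(f)$ is defined by homogeneous linear inequalities and is a convex cone. A convex set with empty interior lies in a hyperplane, which gives the following.

**Corollary 1.** *Let $f$ be generated by a substitution grammar with a local constraint set. If $f$ is ISL, then $W(f)$ has positive volume. Otherwise $W(f)$ lies in a hyperplane.*

Final devoicing illustrates the first case. Over $\{T,D\}$ it is generated whenever the ban on $D\#$ outweighs IDENT(voice).

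Unbounded nasal harmony illustrates the second. Let $\Sigma=\{o,n\}$, for oral and nasal segments, with these constraints.

| Penalized | $o$ | $o{:}n$ | $n{:}o$ | $on$, $no$ | $\#n$ |
|---|---|---|---|---|---|
| Weight | 1 | 1 | 2 | 2 | 1 |

Each input $o$ costs 1 whether or not it changes. For a non-empty input, an all-nasal output costs 1 more, and a mixed output at least 2 more. An all-oral output costs 3 more per input nasal. So the grammar nasalizes the whole word exactly when the input contains a nasal. This mapping is not ISL, and it depends on the exact equality of the first two weights. By Corollary 1, no local constraint set generates it without such fine-tuning. The same holds for every length-preserving function in CEH's Output Strictly Local class that is not ISL.

OT generates this harmony pattern by ranking the ban on $on$ and $no$ first and the penalty on $n{:}o$ second. Exponential weights simulate a ranking when violations are bounded (Prince and Smolensky, 1993). We can now say when they do so on words of all lengths.

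We need one construction. Let $f$ be a length-preserving $k$-ISL function of radius $r$ with $f\circ f=f$. Its *surface constraint* $C_f$ bans every string of length at most $2r+1$ that occurs in no $\#f(x)\#$. Outputs of $f$ never violate it.

If $f$ changes position $i$ of $x$, then the window around $i$ occurs in no fixed point of $f$ and is banned. One occurrence is the window of at most $2r+1$ positions. Writing $\mathtt{dist}$ for Hamming distance, we obtain
$$C_f([x])\ge\mathtt{dist}(x,f(x))/(2r+1).\tag{3}$$

**Theorem 4.** *Suppose an OT ranking of a local constraint set generates $f$ by substitutions. Then $f$ is ISL iff the following holds. After one SL constraint that no output of $f$ violates is added at the top, the weights $(\theta^N,\dots,\theta,1)$, assigned in ranking order, generate $f$ for all sufficiently large $\theta$.*

*Proof.* ($\Leftarrow$) By the Vandermonde determinant, the convex cone $W(f)$ contains $N+1$ linearly independent vectors. It therefore has an interior point, and Theorem 2(b) applies.

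($\Rightarrow$) Lemma 2 gives $f\circ f=f$. Add $C_f$ at the top, which does not change the OT winners. We exclude both types in Lemma 3.

Suppose $d=\mathtt{dist}(x,f(x))>0$. By (3) and Remark 1, the cost of $[x]$ exceeds that of $x{\to}f(x)$ by at least
$$d\,\big(\theta^N/(2r+1)-O(\theta^{N-1})\big).$$
This excludes Type I for large $\theta$.

In Type II, $\mathtt{dist}(x,y)\le k$ and $\mathtt{dist}(x,f(x))\le k+2r$. So $C(x{\to}y)-C(x{\to}f(x))$ lies in a fixed finite set of lexicographically positive vectors. Each has positive weighted sum for large $\theta$. □

So far the markedness constraints have been local by assumption. A local process might conceivably need non-local constraints, such as gradient alignment or tier-based bans. The next theorem shows that it does not. It supplies the link between SL constraints and ISL functions raised in §1.

**Theorem 5.** *Let $M:\Sigma^*\to\mathbb N$ be arbitrary, and give the faithfulness constraints positive integer weights. Suppose the substitution grammar with cost $M(\mathtt{out}(\alpha))+F(\alpha)$ generates $f$. Then $f$ is ISL iff it is robust for some local constraint set with the same faithfulness constraints.*

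*Proof.* ($\Leftarrow$) This is Theorem 2(b).

($\Rightarrow$) By Theorem 2(a), it suffices to find one weighted local constraint set that generates $f$. We construct it by averaging $M$ over intervals. Let $f$ be $k$-ISL with radius $r$. By Lemma 2, $f\circ f=f$.

For fixed points $y,y'$ of equal length, $M(y)\le M(y')+F(y{\to}y')$. Together with Lemma 1(c), this shows that $G=M\circ f$ satisfies
$$|G(z)-G(z')|\le\Lambda\,\mathtt{dist}(z,z')$$
for some constant $\Lambda$ and all $z,z'$ of equal length.

For an interval $I$ of integers, let $y_I$ be the part of $y$ whose positions lie in $I$. For $R\ge2$ define
$$M_R(y)=\frac1R\sum_I G(y_I),$$
where $I$ ranges over intervals of $R$ integers that contain a position of $y$. Each position lies in $R$ intervals, so $M_R$ satisfies the same inequality as $G$.

The function $M_R$ is a weighted sum of SL constraints. Give each $z\in\Sigma^R$ the weight $G(z)/R$. For $1\le|z|<R$, give $\#z$ and $z\#$ the weight $G(z)/R$, and give $\#z\#$ the weight $(R-|z|-1)G(z)/R$. Omit constraints of weight zero.

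The new grammar has markedness cost $M_R+\Omega\,C_f$ and faithfulness cost $F$. By (3), a large $\Omega$ excludes Type I for every $R$.

For Type II, suppose $x$ differs from a fixed point $y$ only within $k$ consecutive positions, and $y^*=f(x)\ne y$. Extend those positions by $r$ on each side to an interval $J$. Then $x$, $y$ and $y^*$ agree outside $J$. Put
$$\eta=F(x{\to}y^*)-F(x{\to}y),$$
which is bounded independently of $x$ and $y$. Neither $y$ nor $y^*$ violates $C_f$. So it is enough to show that $M_R(y)-M_R(y^*)>\eta$.

Consider an interval $I$ that extends at least $2r$ beyond $J$ on each side. Call a position *inner* if all integers within distance $r$ of it lie in $I$. Every position within $r$ of $J$ is inner. The fixed point $\hat y=f(y_I)$ agrees with $y$ at inner positions. Obtain $\hat x$ and $\hat y^*$ from $\hat y$ by overwriting the positions in $J$ with the symbols of $x$ and $y^*$, respectively. We verify two equalities.

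- $f(y^*_I)=\hat y^*$. Inner positions have the same windows as in the fixed point $y^*$. The other positions have the same windows as in $y_I$.
- $f(\hat x)=\hat y^*$. Positions in $J$ have the same windows as in $x$. The other positions have the same windows as in the fixed point $\hat y$.

In the original grammar, $\hat y$ therefore loses to $\hat y^*$ on input $\hat x$. Costs there are integers, so
$$G(y_I)-G(y^*_I)=M(\hat y)-M(\hat y^*)\ge\eta+1.$$

There are $R-O(1)$ such intervals $I$. Only $O(1)$ other intervals intersect $J$, and each contributes at least $-\Lambda|J|$. The rest contribute zero. Hence
$$M_R(y)-M_R(y^*)\ge\eta+1-O(1/R),$$
uniformly in $x$ and $y$. A large $R$ excludes Type II, and Lemma 3 finishes the proof. □

## 5 Learning Robust Functions

CEH's learner is given $k$, and their characteristic sample contains every input of length at most $k$. We now consider a learner that is given only the constraints. Locality turns out to be the exact condition for its success.

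### 5.1 The Algorithm

The learner is a perceptron with normalized updates, applied to a substitution grammar with a local constraint set.

> **Data:** an initial weighting $w_0$ and a sequence of pairs $(x,f(x))$
>
> 1. Set $w\leftarrow w_0$.
> 2. For each pair, if some $w$-winner $\alpha$ for $x$ has output other than $f(x)$:
>    - set $\Delta\leftarrow C(\alpha)-C(x{\to}f(x))$ and $w\leftarrow w+\Delta/\|\Delta\|$;
>    - while some $w_i\le0$, set $w_i\leftarrow w_i+1$.

An *error* is a pair that triggers an update. The test is a shortest-path computation in the automaton of §3.2. If $W(f)\neq\emptyset$, then $\Delta$ is never zero.

### 5.2 Learning Results

Call a sequence of pairs *complete* if every input occurs in it infinitely often.

**Theorem 6.** *Let $W(f)\ne\emptyset$, and draw $w_0$ from any distribution with a density on $\mathbb R^N_{>0}$.*

*(a) If $f$ is ISL, then for every $w_0$ there is a bound on the number of errors that holds for all sequences. On a complete sequence, the final weighting generates $f$.*

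*(b) If $f$ is not ISL, then with probability one the learner makes infinitely many errors on every complete sequence.*

*Proof.* (a) By Theorem 2(a) and scaling, $W(f)$ contains an open unit ball with some center $w^*$. Every step, including those that restore positivity, adds a unit vector $e$ with $w\cdot e\le0$. Every point of the ball has positive inner product with $e$, so $w^*\cdot e\ge1$. Therefore
$$\|w+e-w^*\|^2\le\|w-w^*\|^2-1,$$
and there are at most $\|w_0-w^*\|^2$ steps. In a complete sequence every input occurs after the last step, so the final weighting generates $f$.

(b) Every weighting the learner can reach lies in $w_0+S$, where $S$ is the countable set of finite sums of normalized non-zero integer vectors. By Corollary 1, $\bigcup_{s\in S}(W(f)-s)$ has measure zero. So with probability one, no reachable weighting generates $f$. On a complete sequence, each weighting the learner holds then leads to a further error. □

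The error bound in (a) does not depend on word length or on which words occur. It therefore also holds for corpora with phonotactic gaps, although such a corpus need not determine $f$ on unattested inputs. The perceptron argument itself is classical. The new point is that the uniform margin it requires on all of $\Sigma^*$ exists exactly for ISL targets.

## 6 Conclusion

Among the length-preserving functions generated by weighted local constraints, the ISL functions are exactly the robust ones. In substitution grammars they are also exactly the functions that occupy positive volume in weight space, and exactly those that a randomly initialized perceptron learns. So the locality that CEH proposed for phonological processes can be derived from optimization. Conversely, an HG analysis of unbounded harmony must either fine-tune its weights or leave the setting studied here.

That setting has three main limits. Inputs range over all of $\Sigma^*$. The grammar must select a single output without an external tie-breaking rule. Faithfulness penalties do not depend on context, which excludes positional faithfulness. We leave open an exact description of the robust functions of unrestricted grammars, which by Theorem 3 form a larger class. Another open question is whether tier-based markedness constraints yield a corresponding characterization of long-distance processes.
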